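# Beating Random Guessing in Polynomial Time for 0-1 Integer Programs with Small Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A random assignment solves a satisfiable system of linear inequalities in $n$ Boolean variables with probability at least $2^{-n}$. For CNF formulas, the polynomial-time algorithms of Paturi, Pudlák and Zane, of Schöning, and of Schuler succeed far more often. We show that random guessing can also be beaten for 0-1 integer programs with polynomially many inequalities, all of which may be dense, provided the coefficients are small.

For every small $\varepsilon>0$, we give a randomized polynomial-time algorithm that finds a solution with probability at least $2^{-n+n^{1/8-\varepsilon}/\sqrt\Delta}$ when the coefficients are integers of absolute value at most $\Delta\le n^{1/4-4\varepsilon}$. A few inequalities, such as a bound on an objective function, may have polynomially large coefficients. For arbitrary coefficients, the algorithm finds with the same probability an assignment that violates each inequality by less than $1/\Delta$ times its largest coefficient.

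To our knowledge, no polynomial-time algorithm was known to beat random guessing by more than a polynomial factor, even for coefficients in $\{-1,0,1\}$. Known algorithms with larger savings, such as that of Kush and Srinivasan, use superpolynomial space.

The main step shows that rounding the optimum of a random entropic linear program favours every solution at which many independent inequalities are nearly tight. At any other solution, the program behaves locally like a few equations together with a CNF of constant width.

**Keywords and phrases** 0-1 Integer Programming, success probability, randomized rounding, exact exponential algorithms

## 1 Solving 0-1 Integer Programs in one shot

We study the following problem.

**Input:** A satisfiable system of $m$ inequalities in $n$ Boolean variables,
$$a_i\cdot x\le b_i\qquad(i\in[m]),\tag{1}$$
with rational coefficients.

**Output:** A solution, found in polynomial time with as high a probability as possible.

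We say that an algorithm has *savings* $s$ if it succeeds with probability at least $2^{s-n}$. Trying polynomially many assignments gives savings $O(\log n)$.

Paturi and Pudlák [16] singled out algorithms of this kind. Repeating one gives an exact algorithm that uses polynomial space, splits into independent trials, and admits a quadratic quantum speed-up. Several of the best-known satisfiability algorithms have this form. Those of Paturi, Pudlák and Zane [17] and Schöning [21] have savings $\Omega(n/k)$ on $k$-CNFs, and Schuler's [22] has savings $\Omega(n/\log m)$ on CNFs with $m$ clauses.

The algorithms for 0-1 integer programs are of a different kind. Impagliazzo, Lovett, Paturi and Schneider [11] beat exhaustive search for $m=O(n)$, and Williams [23] did so for many more inequalities. Kush and Srinivasan [14] obtained time $2^{n-n/O(\log(mM))}$ for $M$-bit coefficients by a reduction to Orthogonal Vectors. Chan's reduction from dominance problems [6] gives a bound of the same kind. All of these algorithms gain by processing large tables of partial assignments together.

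The result of [14] matches Schuler's running time for polynomial $m$ and $M$. It leaves open whether integer programs, like CNFs, can be attacked one assignment at a time. We show that they can when the coefficients are small. Call $x$ a *near-solution* if $a_i\cdot x<b_i+1$ for every $i$. When all the data are integers, near-solutions are solutions.

▶ **Theorem 1 (Main theorem).** *Fix an integer $C\ge1$ and $0<\varepsilon\le1/16$. There is a randomized polynomial-time algorithm with the following property for all sufficiently large $n$. Let*
$$1\le\Delta\le n^{1/4-4\varepsilon},\qquad s=n^{1/8-\varepsilon}/\sqrt\Delta .$$
*The algorithm is given $\Delta$ and a satisfiable system (1) with $m\le n^C$. All coefficients have absolute value at most $\Delta$, except in at most $s$ inequalities, where they have absolute value at most $n^C$. The right-hand sides are unrestricted. The algorithm outputs a near-solution with probability at least $2^{s-n}$. For integer data, it therefore outputs a solution with this probability.*

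For coefficients in $\{-1,0,1\}$ the savings are $n^{1/8-\varepsilon}$. This class contains every conjunction of polynomially many clauses and cardinality constraints.

The theorem does not improve the best running time when space is unrestricted. It also does not give exact solutions when many inequalities have large coefficients. Section 5 states what it gives in that case.

### 1.1 Techniques.

Fix a solution $x^*$. We show that either a polynomial-time sampler outputs $x^*$ unusually often, or there are so many near-solutions that a random guess suffices.

Suppose first that about $s$ robustly independent inequalities are nearly tight at $x^*$. Schuler's approach would be to guess them. That works for long clauses, but not here: naming an inequality costs $\log m$ bits, while its tightness may be worth only about $\frac12\log n$ bits.

We let a convex program find these inequalities instead. We draw a random linear objective, maximize it plus an entropy term over the relaxation of (1), and round the optimum. Adding a nonnegative combination of tight rows to the objective hardly hurts the chance of obtaining $x^*$, because the Lagrange multipliers can cancel it. Each subset of the tight rows thus gives a set of objectives that lead to $x^*$. We show that these sets are nearly disjoint and not much less likely than the original one. The gain is almost one bit per tight row, however large $m$ is within the polynomial range.

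Otherwise, all nearly tight rows are close to a subspace of small dimension. We can afford to guess this subspace, because the later gains are larger than its description. On a small random set of variables, the system then reduces to a few equations and a CNF of constant width. Either the CNF has many disjoint clauses, which gives a gain, or fixing a few variables satisfies it.

It remains to find many small changes to $x^*$ that preserve the equations. Such changes need not exist, even when fractional ones do. For example, if $Q>n$ and $c_j=\pm1$, the equation $\sum_j(1+Qc_j)x_j=0$ has no 0-1 solution other than $0$. The obstruction here is a congruence. We show by Fourier inversion that whenever such changes are scarce, one additive character of the equations correlates with $x^*$. The algorithm guesses that character.

### 1.2 Related work.

Bansal, Garg, Nederlof and Vyas [1] gave a polynomial-space algorithm, assuming read-only access to random bits. For polynomially bounded coefficients it beats exhaustive search when $m=o(n/\log n)$. Rohwedder and Węgrzycki [20] also treat few constraints in polynomial space. Brakensiek and Guruswami [4] use random walks to find solutions whose coordinates may be fractional. Recent subexponential algorithms [24] handle bounded-width or linear-size formulas with a few weighted sums. None of these results covers polynomially many dense inequalities over Boolean variables.

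We borrow several ideas. Randomized rounding goes back to [19], and maximum-entropy distributions were used to count integer points in [2]. Charging the boundary of a polytope to disjoint outward regions is the idea behind Nazarov's bound on Gaussian surface area; see [12]. Lemma 4 is a weighted form of the cutoff-rate bound of information theory [7], and we use Maurey's sampling argument [18].

Splitting rows into a sparse head and a small tail is standard in the study of polytopes [15]. Sampling from disjoint clauses appears in [10]. Fourier inversion is used to prove that linear systems have Boolean solutions in [3, 9, 13], under symmetry or randomness assumptions. Here the system is arbitrary, and a failure of the Fourier argument is turned into an algorithm.

## 2 Preliminaries

### 2.1 Notation and parameters

We use variables in $\{-1,1\}$. The change of variables halves the coefficients and preserves the amount by which each inequality is satisfied or violated. Let $A$ be the matrix with rows $a_i$. Throughout, $x^*$ is a fixed solution, $n$ is sufficiently large, and asymptotic notation may depend on $C$ and $\varepsilon$.

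Let $r$ be an integer with $2s\le r\le3s$, and put
$$L=\lceil\ln^2n\rceil,\qquad g=rL,\qquad \sigma=48\Delta g,\qquad \ell=72g^3,\qquad k=\lceil n^{1-\varepsilon}/\ell\rceil .$$
The hypotheses of Theorem 1 give
$$n^{\varepsilon}\le s\le n^{1/8-\varepsilon},\qquad g^4\Delta^2=O(n^{1/2-4\varepsilon}L^4).\tag{2}$$

▶ **Definition 2.** A row is *exceptional* if it has a coefficient of absolute value greater than $\Delta$. It is *tight* if it is not exceptional and $b_i-a_i\cdot x^*\le\sigma$. The solution $x^*$ is *cornered* if there is a sequence of $r$ tight rows, each at Euclidean distance more than $\sqrt k$ from the span of the preceding ones.

We describe the samplers in real arithmetic. Each elementary distribution can be sampled to within statistical distance $2^{-3n}$ in polynomial time, which does not affect our bounds. The discretization of Gaussians is addressed in Section 3.

### 2.2 Entropic rounding

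Write $\operatorname{sig}(u)=1/(1+e^{-u})$. For $u\in\mathbb R^n$, let $P_u$ be the product distribution on $\{-1,1\}^n$ given by
$$P_u(x)=\prod_j\frac{e^{u_jx_j}}{2\cosh u_j}=\prod_j\operatorname{sig}(2u_jx_j).$$
The logarithm of each factor is 2-Lipschitz in $u_j$.

▶ **Lemma 3.** *There is a polynomial-time procedure $\mathrm{Round}(w)$, for $w\in\mathbb Q^n$, such that for every solution $x^*$ and every $\lambda\in[0,1]^m$,*
$$\Pr[\mathrm{Round}(w)=x^*]\ \ge\ e^{-1-\lambda\cdot(b-Ax^*)}\,P_{w-A^{\mathsf T}\lambda}(x^*).$$

**Proof.** The function
$$\Phi(\lambda)=\lambda\cdot b+\sum_j\ln\bigl(2\cosh(w-A^{\mathsf T}\lambda)_j\bigr)$$
is convex. The ellipsoid method [8] finds, in polynomial time, a point $\hat\lambda\in[0,1]^m$ whose value is within $1$ of the minimum over this box. The procedure outputs a sample from $P_{w-A^{\mathsf T}\hat\lambda}$.

For every $\lambda$,
$$\ln P_{w-A^{\mathsf T}\lambda}(x^*)=w\cdot x^*-\Phi(\lambda)+\lambda\cdot(b-Ax^*).$$
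Apply this identity to $\hat\lambda$ and to $\lambda$. The claim follows from $\hat\lambda\cdot(b-Ax^*)\ge0$ and $\Phi(\hat\lambda)\le\Phi(\lambda)+1$. ◀

### 2.3 Nearly disjoint distributions

▶ **Lemma 4.** *Let $\omega,\omega'$ be independent and uniform on a finite set. For each $\omega$, let $f_\omega$ be a positive probability density on $\mathbb R^n$ and $\rho_\omega$ a positive function. Given $\omega$, draw $w$ from $f_\omega$, and assume that $\ln\rho_\omega(w)$ is integrable. Then*
$$\int\max_\omega f_\omega\rho_\omega\ \ge\ \frac{\exp\bigl(\mathbb E\ln\rho_\omega(w)\bigr)}{\mathbb E_{\omega,\omega'}\int\sqrt{f_\omega f_{\omega'}}}.$$

**Proof.** Put $S=\mathbb E_\omega\sqrt{f_\omega}$. At each point, the weights $\sqrt{f_\omega}/S$ have average $1$. Bounding the maximum below by the weighted average shows that the left side is at least $\mathbb E[\rho_\omega\sqrt{f_\omega}/S]$, where the expectation is over $(\omega,w)$. Two applications of Jensen's inequality give
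$$\mathbb E\frac{\rho_\omega\sqrt{f_\omega}}S\ \ge\ \exp\Bigl(\mathbb E\ln\rho_\omega-\mathbb E\ln\frac S{\sqrt{f_\omega}}\Bigr)\ \ge\ \frac{\exp(\mathbb E\ln\rho_\omega)}{\mathbb E[S/\sqrt{f_\omega}]}.$$
The last denominator equals $\int S^2$, which is the denominator in the statement. ◀

We also use Bernstein's inequality. If $X_j$ are independent with mean zero, $|X_j|\le K$, and total variance at most $v$, then $\Pr[|\sum_jX_j|>u]\le2\exp(-u^2/(2v+2Ku/3))$.

## 3 A sampler for any cornered solution

Put
$$\Lambda=\frac1{10\sigma},\qquad\beta=\Lambda\Delta L\sqrt n,\qquad q=\lceil r/L\rceil .$$
Then $\Lambda r\Delta\le1$ and $\beta=L\sqrt n/(480g)\ge1$. By (2),
$$\gamma:=\frac{k\Lambda^2}{300\beta}=\Omega\Bigl(\frac{n^{1/2-\varepsilon}}{g^4\Delta^2L}\Bigr)\longrightarrow\infty.\tag{3}$$

**Algorithm 1** Rounding with a random objective

1. Choose $i_1,\dots,i_q\in[m]$ independently and uniformly. Put $\mu=\frac{\Lambda r}{2q}(a_{i_1}+\dots+a_{i_q})$.
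2. Draw $w$ from the Gaussian distribution with mean $\mu$ and covariance $\beta^2I$.
3. Output $\mathrm{Round}(w)$.

To implement step 3, we first round the coordinates of $w$ to the nearest multiples of $1/n$. By the Lipschitz property, Lemma 3 then holds for the unrounded $w$ with $e^{-2}$ in place of $e^{-1}$.

Let $\phi$ be the centred Gaussian density on $\mathbb R$ with variance $\beta^2$, and put $f(u)=2\phi(u)\operatorname{sig}(2u)$. This is a probability density, since $\phi$ is even and $\operatorname{sig}(u)+\operatorname{sig}(-u)=1$.

Shifting $\phi$ by $\xi$ costs about $\xi^2/\beta^2$ in relative entropy. The next lemma shows that the same shift separates $f$ from itself by about $\xi^2/\beta$. Our gain comes from this difference.

▶ **Lemma 5.** *For $|\xi|\le1$, we have $\int\sqrt{f(u)f(u-\xi)}\,du\le\exp(-\xi^2/(300\beta))$.*

**Proof.** The integral is even in $\xi$, so assume $\xi\ge0$. On $(-\infty,0]$, the function $\phi$ is increasing and the derivative of $\ln\operatorname{sig}(2u)$ is at least $1$. Hence $f(u-\xi)\le e^{-\xi}f(u)$ for $u\le0$. Also, since $\beta\ge1$,
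$$\int_{-1}^0f\ \ge\ \frac{2e^{-1/2}}{\sqrt{2\pi}\,\beta\,(1+e^2)}\ \ge\ \frac1{20\beta}.$$
Using $(1-e^{-\xi/2})^2\ge\xi^2/7$ on $[0,1]$, we obtain
$$1-\int\sqrt{f(u)f(u-\xi)}\,du=\frac12\int\Bigl(\sqrt{f(u)}-\sqrt{f(u-\xi)}\Bigr)^2du\ \ge\ \frac{\xi^2}{280\beta}.\qquad◀$$

▶ **Theorem 6.** *If $x^*$ is cornered, then Algorithm 1 outputs $x^*$ with probability at least $2^{-n+0.9r}$.*

**Proof.** Renumber the rows so that $a_1,\dots,a_r$ is the sequence in Definition 2. For $\omega\in\{0,1\}^r$, define
$$\theta_\omega=\Lambda\sum_{i\le r}\omega_ia_i,\qquad f_\omega(w)=\prod_jf\bigl(x_j^*(w-\theta_\omega)_j\bigr).$$
Fix $\mu$ for now. Apply Lemma 3 with $\lambda=(\Lambda\omega,0,\dots,0)$, choosing the best $\omega$ for each $w$. This gives
$$\Pr[\text{output is }x^*\mid\mu]\ \ge\ e^{-2}\,2^{-n}\int\max_\omega f_\omega\rho_\omega,\tag{4}$$
where, with $|\omega|=\sum_i\omega_i$,
$$\rho_\omega(w)=e^{-\Lambda\sigma|\omega|}\prod_j\frac{\phi((w-\mu)_j)}{\phi((w-\theta_\omega)_j)}.$$
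We estimate the numerator and denominator in Lemma 4.

*The numerator.* Write $w=\theta_\omega+u$. When $w$ is drawn from $f_\omega$, the vector $u$ is independent of $\omega$. We have
$$\ln\rho_\omega(w)=-\Lambda\sigma|\omega|-\frac{u\cdot(\theta_\omega-\mu)}{\beta^2}-\frac{\|\theta_\omega-\mu\|^2}{2\beta^2}.$$
For the analysis, draw $i_1,\dots,i_q$ uniformly from $[r]$, independently of $\omega$ and $u$. Then $\mathbb E\mu=\mathbb E\theta_\omega$, so the middle term has expectation zero. The first term has expectation $-r/20$. Since $\|a_i\|^2\le\Delta^2n$ for $i\le r$,
$$\mathbb E\|\theta_\omega-\mu\|^2\le\Lambda^2\Delta^2n\Bigl(\frac r4+\frac{r^2}{4q}\Bigr)\le\frac{\Lambda^2\Delta^2nrL}2=\frac{\beta^2r}{2L}.$$
Thus some fixed choice of $i_1,\dots,i_q$ satisfies
$$\mathbb E\ln\rho_\omega(w)\ge-\frac r{20}-\frac r{4L}.\tag{5}$$
Step 1 makes this choice with probability $m^{-q}=e^{-o(r)}$.

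*The denominator.* Every coordinate of $\theta_\omega-\theta_{\omega'}$ has absolute value at most $\Lambda r\Delta\le1$. By Lemma 5,
$$\int\sqrt{f_\omega f_{\omega'}}\le\exp\bigl(-\|\theta_\omega-\theta_{\omega'}\|^2/(300\beta)\bigr).$$
The Gram–Schmidt vectors of $a_1,\dots,a_r$ have squared lengths greater than $k$. Expanding in these vectors gives
$$\|\theta_\omega-\theta_{\omega'}\|^2\ge k\Lambda^2\sum_{i\le r}(\omega_i+y_i)^2,$$
where $y_i$ depends only on $\omega_{i+1},\dots,\omega_r$ and $\omega'$.

For every real $y$, one of $|y|$ and $|1+y|$ is at least $1/2$. Averaging over $\omega_1,\omega_2,\dots,\omega_r$ in this order, and using (3), we get
$$\mathbb E_{\omega,\omega'}\int\sqrt{f_\omega f_{\omega'}}\le\Bigl(\frac{1+e^{-\gamma/4}}2\Bigr)^r=2^{-r}e^{o(r)}.\tag{6}$$

By Lemma 4 and (4)–(6), the algorithm outputs $x^*$ with probability at least $2^{-n+r}e^{-r/20-o(r)}\ge2^{-n+0.9r}$. ◀

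▶ **Remark.** Algorithm 1 does not depend on $x^*$. Summing over solutions shows that at most $2^{n-0.9r}$ of them are cornered. This is an analogue of the bound on isolated solutions of a CNF in [17].

## 4 The reduction to equations and clauses

Throughout this section, until the proof of Theorem 1, we assume that $x^*$ is not cornered.

Put $a_0=0$. To any list of $2r$ indices from $\{0,\dots,m\}$ we associate an integer matrix $V$, by a fixed deterministic rule. Take an orthonormal basis $u_1,\dots,u_d$ of the span of the listed rows. The $l$th row of $V$ is $n^{C+2}u_l$, with each entry rounded to an integer within distance $1$. Thus $d\le2r$, and the entries of $V$ have absolute value at most $n^{C+3}$. We write $V_j\in\mathbb Z^d$ for its $j$th column.

Orthogonal projection onto the row space of $V$ gives rational decompositions
$$a_i=V^{\mathsf T}c_i+e_i .$$
Call row $i$ *short* if $\|e_i\|^2\le4k$.

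▶ **Lemma 7.** *There is a list for which all tight rows and all exceptional rows are short.*

**Proof.** Take a maximal sequence of tight rows, each at distance more than $\sqrt k$ from the span of the preceding ones. It has fewer than $r$ terms. Append the exceptional rows and pad with $a_0$.

Every tight or exceptional row $a_i$ is within $\sqrt k$ of its projection $\sum_l(a_i\cdot u_l)u_l$. Moreover, $\sum_l|a_i\cdot u_l|\le\sqrt d\,\|a_i\|\le n^{C+1}$. Replacing each $u_l$ by $n^{-(C+2)}$ times the corresponding row of $V$ therefore moves this projection by at most $n^{C+1}\sqrt n/n^{C+2}\le1$. Hence $\|e_i\|\le\sqrt k+1\le2\sqrt k$. ◀

For a short row, define its *head* $H_i=\{j:|e_{ij}|>1/L\}$. Its *tail* $t_i$ is $e_i$ with the coordinates in $H_i$ set to zero. Then
$$|H_i|\le4kL^2,\qquad\|t_i\|^2\le4k,\qquad\|t_i\|_\infty\le1/L.\tag{7}$$
Put
$$\delta=\ell/n,\qquad h=\lceil2(C+1)/\varepsilon\rceil,\qquad\nu=3\cdot2^hg .$$
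Note that $h$ is a constant, $\delta\le1/2$, and $\delta k\le2n^{-\varepsilon}$.

**Algorithm 2** Sampling from equations and clauses

1. Choose the list of $2r$ indices uniformly and compute $V$. Choose $z\in\mathbb Z^d$ uniformly subject to $\|z\|_\infty\le n^{C+4}$. Choose $\alpha\in[0,1)^d$ uniformly among vectors whose entries are multiples of $n^{-(C+6)}$.
2. Form $R\subseteq[n]$ by including each index independently with probability $\delta$. Assign the variables $x_j$, $j\notin R$, uniformly. Give up if $|H_i\cap R|>h$ for some short row.
3. For each short row, put
$$\operatorname{est}_i(x)=c_i\cdot z+\sum_{j\in H_i}e_{ij}x_j+\frac1{1-\delta}\sum_{j\notin R}t_{ij}x_j .$$
This depends on at most $h$ unassigned variables. Form a CNF $\varphi$ of width at most $h$ expressing that $\operatorname{est}_i(x)\le b_i+1/8$ for all short rows.
4. Repeat $h$ times:
   - Simplify $\varphi$ under the current assignment, and give up if a clause is falsified.
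   - By a fixed greedy rule, find a maximal family of remaining clauses on pairwise disjoint sets of variables.
   - If the family has at least $\nu$ clauses, output a uniformly random completion that satisfies them, and stop.
   - Otherwise, assign all variables of the family uniformly.
5. Let $U$ be the set of unassigned indices. For $j\in U$, put $\psi_j=\sin(2\pi\,\alpha\cdot V_j)/(2g)$. Complete the assignment with a sample from $P_\psi$ on $\{-1,1\}^U$, and output it.

For the analysis, fix the list from Lemma 7. Call $R$ *good* if $\ell/2\le|R|\le2\ell$ and every short row satisfies
$$|H_i\cap R|\le h,\qquad\sum_{j\in R}t_{ij}^2\le1,\qquad\Bigl|\frac1{1-\delta}\sum_{j\notin R}t_{ij}x_j^*-t_i\cdot x^*\Bigr|\le\frac18.\tag{8}$$

▶ **Lemma 8.** *The set $R$ is good with probability $1-o(1)$.*

**Proof.** The size condition follows from Chebyshev's inequality. By (7), $\delta|H_i|\le n^{-\varepsilon/2}$. So the first condition in (8) fails for a given row with probability at most $n^{-\varepsilon h/2}\le n^{-C-1}$.

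The sum in the second condition has mean $O(n^{-\varepsilon})$. The expression inside the absolute value in the third has mean zero. After centring, each is a sum of independent terms bounded by $1/L$, with total variance $O(\delta k)=O(n^{-\varepsilon})$. By Bernstein's inequality, each condition fails with probability $e^{-\Omega(L)}$. A union bound over the rows finishes the proof. ◀

For a good $R$, consider the *correct run*. In this run the list is the fixed one, $z=Vx^*$, and every variable assigned before the final completion receives its value in $x^*$.

By (8), $\operatorname{est}_i(x^*)\le a_i\cdot x^*+1/8$. Thus $x^*$ satisfies $\varphi$, and the correct run never gives up.

Suppose that it reaches step 5. By maximality, every remaining clause loses a variable in each round. After $h$ rounds, all clauses of $\varphi$ are therefore satisfied by the variables outside $U$. At most $h^2\nu=O(g)$ variables were assigned in step 4, so
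$$\ell/3\le|U|\le2\ell.\tag{9}$$

▶ **Lemma 9.** *Suppose that $R$ is good and the correct run reaches step 5. Let $F\subseteq U$ satisfy*
$$\sum_{j\in F}x_j^*V_j=0,\qquad|F|\le24g,\qquad\sum_{j\in F}|t_{ij}|\le\frac14\ \text{ for every short row }i.$$
*Then flipping the coordinates of $x^*$ in $F$ gives a near-solution.*

**Proof.** Call the resulting assignment $x$. A row that is not short is neither exceptional nor tight. Its slack at $x^*$ exceeds $\sigma$, and its value changes by at most $2\Delta|F|\le\sigma$.

For a short row, note that $Vx=z$, that $x$ satisfies $\varphi$, and that $|t_i\cdot(x-x^*)|\le1/2$. Using (8),
$$a_i\cdot x=c_i\cdot z+\sum_{j\in H_i}e_{ij}x_j+t_i\cdot x\le\operatorname{est}_i(x)+\frac18+\frac12\le b_i+\frac34.\qquad◀$$

Next we show that step 5 succeeds unless there are many such sets $F$.

▶ **Lemma 10.** *Suppose that $R$ is good and the correct run reaches step 5. Then at least one of the following holds.*

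- *For some choice of $\alpha$ in step 1, step 5 outputs $x^*$ with probability at least $2^{-|U|}e^{3g-1}$.*
- *The system has at least $e^g$ near-solutions.*

**Proof.** Put $p=1/(12g^2)$. By (9), $2g\le p|U|\le12g$. For $\alpha\in(\mathbb R/\mathbb Z)^d$, define
$$D(\alpha)=\sum_{j\in U}\bigl(1-\cos(2\pi\,\alpha\cdot V_j)\bigr),\qquad B(\alpha)=\sum_{j\in U}x_j^*\sin(2\pi\,\alpha\cdot V_j).$$

*Case 1: some $\alpha$ has $pD(\alpha)\le g$ and $p|B(\alpha)|>1$.* Replacing $\alpha$ by $-\alpha$ if necessary, assume that $B(\alpha)>1/p$. Define $\psi$ from this $\alpha$ as in step 5. Since $\ln\cosh u\le u^2/2$ and $\sin^2u\le2(1-\cos u)$,
$$\ln\bigl(2^{|U|}P_\psi(x^*_U)\bigr)\ge\frac{B(\alpha)}{2g}-\frac{D(\alpha)}{4g^2}\ge\frac1{4gp}=3g .$$
Rounding $\alpha$ to the grid of step 1 changes each angle $2\pi\,\alpha\cdot V_j$ by at most $2\pi/n^2$. It therefore changes the left side by at most $1$. This gives the first alternative.

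*Case 2: $p|B(\alpha)|\le1$ whenever $pD(\alpha)\le g$.* Let $N_j$, $j\in U$, be independent Poisson variables with mean $p$. Put
$$Z=\sum_{j\in U}N_jx_j^*V_j,\qquad J=\int_{[0,1]^d}e^{-pD(\alpha)}\,d\alpha .$$
If $d=0$, we interpret these as $Z=0$ and $J=1$. On the box $[0,n^{-(C+6)}]^d$ we have $D\le1$, so
$$J\ge e^{-1}n^{-(C+6)d}\ge e^{-g/2}.$$

The characteristic function of $Z$ is $\mathbb E\,e^{2\pi\mathrm i\,\alpha\cdot Z}=e^{-pD(\alpha)+\mathrm ipB(\alpha)}$. Fourier inversion gives
$$\Pr[Z=y]\le J\quad\text{for every }y\in\mathbb Z^d.\tag{10}$$
The region where $pD>g$ contributes at most $e^{-g}$ to $J$. Outside that region, $\cos(pB)\ge\cos1$. Consequently
$$\Pr[Z=0]=\int e^{-pD}\cos(pB)\ \ge\ J\cos1-2e^{-g}\ \ge\ J/2.\tag{11}$$

These bounds control the variables $N_j$ conditioned on $Z=0$. Let $\eta_j\ge0$, and put $W=\prod_j(1+\eta_j)^{N_j}$. Then $\mathbb EW=\exp(p\sum_j\eta_j)$. Reweighting by $W/\mathbb EW$ has the same effect as adding to each $N_j$ an independent Poisson variable with mean $p\eta_j$. By (10), the event $Z=0$ has probability at most $J$ after this addition. With (11), we get
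$$\mathbb E[W\mid Z=0]\le2\exp\Bigl(p\sum_j\eta_j\Bigr).\tag{12}$$

We claim that, conditioned on $Z=0$, each of the following holds with probability $1-o(1)$.

- *All $N_j$ are at most $1$.* By the Poisson formula and (10), $\mathbb E[N_j(N_j-1)\mathbf 1_{Z=0}]=p^2\Pr[Z=-2x_j^*V_j]\le p^2J$. The conditional failure probability is thus at most $p^2|U|\le1/g$.

- *$\sum_jN_j\le24g$.* Take all $\eta_j=1$ in (12). By Markov's inequality, the conditional failure probability is at most $2e^{12g}2^{-24g}$.

- *$\sum_jN_j|t_{ij}|\le1/4$ for every short row.* For a fixed row, take $1+\eta_j=e^{L|t_{ij}|}$. By (7), $\eta_j\le2L|t_{ij}|$. By (8) and Cauchy–Schwarz, $p\sum_j\eta_j\le2pL\sqrt{2\ell}=2L/\sqrt g=o(1)$. So this row fails with conditional probability at most $3e^{-L/4}$. Now take a union bound over the rows.

Hence, with unconditional probability at least $J/4$, the vector $(N_j)$ is the indicator of a set $F$ as in Lemma 9. Each such set has probability $p^{|F|}e^{-p|U|}\le e^{-2g}$. There are therefore at least $e^{2g}J/4\ge e^g$ of them, and they give distinct near-solutions. ◀

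We can now combine the two samplers.

**Proof of Theorem 1.** With probability $1/3$ each, run Algorithm 1, run Algorithm 2, or output a uniformly random assignment. All three options take polynomial time.

If $x^*$ is cornered, Algorithm 1 succeeds with probability at least $2^{-n+1.8s}$, by Theorem 6. If there are at least $e^g$ near-solutions, the uniform assignment succeeds with probability at least $2^{-n}e^g$.

Assume that neither is the case, and fix a good $R$. Let $U$ be the set of unassigned indices just before the correct run of Algorithm 2 makes its final completion.

- If the run stops in step 4, it samples subject to at least $\nu$ disjoint clauses of width at most $h$, all satisfied by $x^*$. The completion equals $x^*$ with probability at least $2^{-|U|}(1-2^{-h})^{-\nu}\ge2^{-|U|}e^{3g}$.
- If it reaches step 5, Lemma 10 gives probability at least $2^{-|U|}e^{3g-1}$ for a suitable $\alpha$.

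Step 1 chooses the required list, $z$ and $\alpha$ with probability $n^{-O(r)}\ge e^{-g}$. The variables outside $U$ are assigned correctly with probability $2^{-(n-|U|)}$. Averaging over $R$ and using Lemma 8, we find that Algorithm 2 succeeds with probability at least
$$\tfrac12\,e^{-g}\,e^{3g-1}\,2^{-n}\ge2^{-n}e^g .$$

In every case the overall success probability is at least $\frac13\,2^{-n}\min(2^{1.8s},e^g)\ge2^{s-n}$. ◀

## 5 More on large coefficients and optimization

The proof did not use integrality of the input. Rescaling the rows therefore gives a statement about all 0-1 programs with polynomially many inequalities. In this section, $C,\varepsilon,\Delta$ and $s$ are as in Theorem 1.

▶ **Corollary 11.** *Given a satisfiable system of at most $n^C$ inequalities with arbitrary nonzero rational rows, one can find in polynomial time, with probability at least $2^{s-n}$, a Boolean $x$ such that*
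$$a_i\cdot x<b_i+\|a_i\|_\infty/\Delta\qquad\text{for every }i.$$

**Proof.** Multiply the $i$th inequality by $\Delta/\|a_i\|_\infty$ and apply Theorem 1. ◀

For $\Delta>1$, this tolerance is smaller than the effect of flipping the most heavily weighted variable in the row.

The exceptional rows allow an objective function with polynomially large coefficients.

▶ **Corollary 12.** *Consider a 0-1 program with fewer than $n^C$ integer inequalities whose coefficients have absolute value at most $\Delta$. Let the linear objective have integer coefficients of absolute value at most $n^C$. If the program is feasible, an optimal solution can be found:*

1. *in polynomial time, with probability at least $2^{s-n}/\mathrm{poly}(n)$;*
2. *with bounded error, in polynomial space and time $2^{n-s}$ times a polynomial in the input length;*
3. *with bounded error, by a quantum algorithm with polynomially many qubits, in time $2^{(n-s)/2}$ times a polynomial in the input length.*

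**Proof.** There are polynomially many possible objective values, and a bound on the objective adds at most one exceptional row. For the first claim, guess the optimal value and apply Theorem 1. For the second, try every value, repeat the algorithm independently, and keep the best verified solution. For the third, replace repetition by amplitude amplification [5]. ◀

Two gaps remain between Theorem 1 and Schuler's algorithm.

The first is the size of the savings. Lemma 10 needs about $g^3$ free variables, which limits $k$ to about $n/g^3$. Theorem 6 needs $k$ to be at least about $\Delta^2g\sqrt n$. These requirements produce the exponent $1/8$, and we have no reason to think it is optimal.

The second is the size of the coefficients. Our proof does not give exact solutions for all polynomially bounded coefficients, or for a single Subset Sum equation with $n$-bit coefficients.
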